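\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Dong--Liu Test for Implicit-Deadline Sporadic DAG Task Systems under Global EDF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Dong and Liu gave a utilization-based schedulability test for independent sporadic DAG tasks with implicit deadlines on identical processors. Their proof concerns preemptive global EDF with a special ordering of subtasks, and it takes ten lemmas. We give a self-contained proof with two short lemmas: Graham's chain argument, and an induction on the workload that remains to be executed. The proof makes no use of the special ordering. The same test is therefore valid for preemptive global EDF with arbitrary tie-breaking, even when jobs finish in less than their worst-case execution times.

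\section{Introduction}

A parallel real-time application is often modeled as a directed acyclic graph (DAG) of sequential subtasks that is released repeatedly. A utilization-based test certifies a system of such tasks from three numbers per task: its period, its total execution time, and the length of its longest chain. Dong and Liu~\cite{dong2018} obtained such a test for global earliest-deadline-first (GEDF) scheduling, as a DAG counterpart of Baker's test for sequential tasks~\cite{baker2003}.

Their proof has two halves. The first five lemmas use the \emph{Lazy-Cpath policy}, which ranks the critical path last within each DAG, to show that a deadline miss requires a large workload. The next five construct a maximal busy window, cut it into a head, a body and a tail, identify the worst release pattern, and optimize the resulting expression.

In this paper we replace each half by one lemma. Instead of forcing the schedule to follow a chain chosen in advance, we choose the chain after seeing the schedule. Instead of analyzing a window, we show by induction that the remaining workload stays below a straight line.

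\vspace{1mm}
\noindent\textbf{Overview of related work.}
The tools we use are classical. The chain argument of Lemma~\ref{lem:chain} is Graham's~\cite{graham1969}, and it has been applied to DAG tasks under GEDF before, for instance in~\cite{bonifaci2012}. The observation that a job has either made progress or been kept waiting by a large workload drives Baker's analysis~\cite{baker2003,baker2005} and that of~\cite{dong2018}. The closest precedents for Lemma~\ref{lem:remaining} concern sequential jobs. They are the work-comparison argument of Phillips et al.~\cite{phillips2002} and the analysis of Baruah et al.~\cite{baruah2010}, which repeatedly steps back to the release of a job that was served too slowly. Our inductive step is that step.

Another line of work on DAG tasks~\cite{bonifaci2012,li2014,jiang2020} obtains different GEDF conditions by a subtask-by-subtask comparison with an auxiliary schedule on unboundedly many processors; see~\cite{jiang2020rm} for a rate-monotonic version. We need no auxiliary schedule. The only earlier proof of the Dong--Liu test that we have seen is the one in~\cite{dong2018}.\footnote{Lemma numbers and comparisons refer to that preprint. We have not consulted the later conference paper~\cite{dong2019} by the same authors.}

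\vspace{1mm}
\noindent\textbf{Our contributions.}
Consider independent implicit-deadline sporadic DAG tasks on $M$ identical processors. Let $\tau_i$ have period $p_i$, total execution time $C_i$, utilization $u_i=C_i/p_i$, and critical-path length $\sigma_ip_i$. We prove that preemptive GEDF meets all deadlines if, for every task $\tau_k$,
\begin{equation}\label{eq:DL}
\sum_{i=1}^n\left(u_i+\frac{(C_i-\sigma_kp_i)^+}{p_k}\right)\le M-(M-1)\sigma_k,
\end{equation}
where $z^+=\max\{z,0\}$. This is exactly the condition of~\cite[Theorem~1]{dong2018}, with the two cases in the definition of its summands merged. Our proof allows arbitrary tie-breaking, of which Lazy-Cpath is one instance, and it allows jobs to finish early.

Two observations make the proof short. First, a single inequality handles both the dag-job that misses its deadline and the dag-jobs that delay it. Second, if a task's demand is counted from the release of its unfinished dag-job, then only whole dag-jobs are counted, and no worst-case release pattern has to be found.

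\section{System Model}\label{sec:model}

The system consists of $n$ independent tasks $\tau_1,\dots,\tau_n$ on $M\ge1$ identical processors. Task $\tau_i$ has a period $p_i>0$ and a finite DAG of subtasks, each with a worst-case execution time (WCET). It releases \emph{dag-jobs} at nonnegative times at least $p_i$ apart. A dag-job released at time $a$ contains one sequential \emph{job} per subtask, and all these jobs have deadline $a+p_i$. Each job requires at most the WCET of its subtask.

An uncompleted job is \emph{ready} once it has been released, its predecessors have completed, and the earlier dag-jobs of its task have completed. A dag-job is \emph{unfinished at} $t$ if some job of it has not completed by $t$. As in~\cite{dong2018}, time is integral.

\begin{definition}
\textbf{(Task parameters)} The length of a chain in a DAG is the sum of its WCETs. For task $\tau_i$,
\begin{itemize}
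\item $C_i$ is the sum of all its WCETs, and $u_i=C_i/p_i$;
\item $L_i$ is the length of a longest chain, called the critical path, and $\sigma_i=L_i/p_i$.
\end{itemize}
\end{definition}

\begin{definition}
\textbf{(GEDF)} At every instant, preemptive GEDF executes $M$ ready jobs with the earliest deadlines, or all ready jobs if there are fewer than $M$. Ties may be broken in any way, and differently at different instants.
\end{definition}

The scheduler CP-GEDF of~\cite{dong2018} breaks ties between tasks by index and ties within a dag-job against the critical path. Every CP-GEDF schedule is thus a GEDF schedule.

\section{Subtask Ordering: Any Order Suffices}

The following lemma is the only place where we look at the edges of a DAG or at the scheduling rule.

\begin{lemma}\label{lem:chain}
In a GEDF schedule, let $J$ be a dag-job of $\tau_i$ that is released at $a$ and unfinished at $b>a$, and suppose that the earlier dag-jobs of $\tau_i$ complete by $a$. If $J$ executes $x$ units of work in $[a,b)$, then the processors execute at least
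\[
M(b-a)-(M-1)\min\{x,L_i\}
\]
units of work in $[a,b)$ on jobs with deadlines no later than that of $J$.
\end{lemma}

\begin{proof}
Take a job of $J$ that has not completed by $b$ although all its predecessors have. From this job, repeatedly move to a predecessor that completed last, until a job without predecessors is reached. This traces a chain whose first job becomes ready at $a$, and each of whose other jobs becomes ready when the one before it completes. So at every instant of $[a,b)$, one job of the chain is ready.

Let the chain execute for $y$ time units in $[a,b)$. Then $y\le\min\{x,L_i\}$. During the other $b-a-y$ time units a ready job of $J$ waits, so all $M$ processors execute jobs with deadlines no later than that of $J$. The work in question is therefore at least $y+M(b-a-y)=M(b-a)-(M-1)y$.
\end{proof}

\begin{example}
Let subtasks $v_1$ and $v_2$, with WCETs $3$ and $2$, both precede $v_3$, with WCET $1$. The critical path is $v_1,v_3$. Release one dag-job at time $0$ on two processors, and let only $v_1$ finish early, at time $1$. During $[1,2)$ the critical path is stalled although a processor is idle, whatever the subtask ordering. An argument based on the fixed critical path, such as~\cite[Lemma~3]{dong2018}, must exclude this behavior. The proof above, with $b=2$, simply picks the chain $v_2,v_3$.
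\end{example}

\section{Schedulability Analysis}

We first show that a deadline miss requires a large remaining workload, and then that the test keeps the remaining workload small.

\subsection{What a Deadline Miss Requires}\label{sec:miss}

Fix a GEDF schedule in which some deadline is missed. Let $d$ be the earliest missed deadline. Let it be missed by a dag-job of $\tau_k$, whose release time is then $r=d-p_k$. Fix any number $s\ge\sigma_k$ (the choice $s=\sigma_k$ suffices for~\eqref{eq:DL}), and put
\[
\mu=M-(M-1)s,\qquad \eta_i=u_i+\frac{(u_i-s)^+\,p_i}{p_k}.
\]
From now on we consider only the finitely many dag-jobs with deadlines at most $d$. When one of them is released, the earlier dag-jobs of its task have completed, because their deadlines have arrived and precede $d$. So Lemma~\ref{lem:chain} applies to each of them.

\begin{definition}
\textbf{(Remaining workload)} $R_i(t)$ is the amount of work required by these dag-jobs of $\tau_i$, whether or not they have been released by $t$, that has not been executed by time $t$. We write $R(t)=\sum_iR_i(t)$.
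\end{definition}

\begin{definition}
\textbf{(Slow dag-job)} A dag-job of $\tau_i$ released at $a$ is slow at $b>a$ if it is unfinished at $b$ and $\min\{x,L_i\}\le s(b-a)$, where $x$ is the work that it executes in $[a,b)$.
\end{definition}

By Lemma~\ref{lem:chain}, if a dag-job released at $a$ is slow at $b$, then
\begin{equation}\label{eq:slow}
R(b)\le R(a)-\mu(b-a).
\end{equation}
The dag-job that misses its deadline is slow at $d$, since $L_k\le sp_k$. As $R(d)>0$, inequality~\eqref{eq:slow} gives
\begin{equation}\label{eq:miss}
R(r)>\mu(d-r).
\end{equation}

\subsection{Bounding the Remaining Workload}

\begin{lemma}\label{lem:remaining}
If $\sum_i\eta_i\le\mu$, then $R(t)\le\mu(d-t)$ for every release time $t\le r$.
\end{lemma}

\begin{proof}
We use induction over the release times, in increasing order.

\vspace{1mm}
\noindent\textbf{Case 1:} some dag-job is slow at $t$. Let $a<t$ be its release time. By~\eqref{eq:slow} and the induction hypothesis at $a$,
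\[
R(t)\le\mu(d-a)-\mu(t-a)=\mu(d-t).
\]

\noindent\textbf{Case 2:} no dag-job is slow at $t$. (This includes the first release time.) Fix a task $\tau_i$. If it has a dag-job released before $t$ and unfinished at $t$, let $a$ be the release time of that dag-job. It is not slow, so it has executed more than $s(t-a)$ by time $t$. Moreover $t-a<p_i$, because no deadline before $d$ is missed. If there is no such dag-job, let $a=t$.

In either case, only dag-jobs released at or after $a$ contribute to $R_i(t)$. There are at most $(d-a)/p_i$ of them, so they require at most $u_i(d-a)$ units of work, of which at least $s(t-a)$ have been executed. Hence
\begin{align*}
R_i(t)&\le u_i(d-a)-s(t-a)\\
&=u_i(d-t)+(u_i-s)(t-a)\\
&\le\eta_i(d-t),
\end{align*}
where the last step uses $0\le t-a<p_i$ and $d-t\ge p_k$. Summing over $i$ gives $R(t)\le\mu(d-t)$.
\end{proof}

\subsection{The Utilization-based Test}

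\begin{theorem}\label{thm:test}
Let $\tau_1,\dots,\tau_n$ be independent implicit-deadline sporadic DAG tasks on $M$ identical processors, with each job requiring at most its WCET. Suppose that for every task $\tau_k$ there is a number $s\ge\sigma_k$ such that
\begin{equation}\label{eq:test}
\sum_{i=1}^n\left(u_i+\frac{(C_i-sp_i)^+}{p_k}\right)\le M-(M-1)s.
\end{equation}
Then preemptive GEDF meets all deadlines, however ties are broken. In particular, if~\eqref{eq:DL} holds for every $\tau_k$, then the system is schedulable under CP-GEDF.
\end{theorem}

\begin{proof}
Suppose that a deadline is missed. Define $d$, $\tau_k$ and $r$ as in Sec.~\ref{sec:miss}, and take the number $s$ that the hypothesis provides for $\tau_k$. Then~\eqref{eq:test} says that $\sum_i\eta_i\le\mu$. Lemma~\ref{lem:remaining} at $t=r$ gives $R(r)\le\mu(d-r)$, contradicting~\eqref{eq:miss}. The last assertion is the case $s=\sigma_k$.
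\end{proof}

\noindent\textbf{Relationship to the density test~\cite{goossens2003}.}
Leaving $s$ free is customary for sequential tasks~\cite{baker2005,baruah2010}, and here it adds nothing to the proof. Take $s=u_{max}=\max_iu_i$, which is allowed because $\sigma_k\le u_k$. All the positive parts in~\eqref{eq:test} vanish, leaving
\[
\sum_{i=1}^n u_i\le M-(M-1)u_{max}.
\]
For tasks with a single subtask, this is the density test, which~\cite{dong2018} recovers by a further lemma.

\section{Conclusion}

For implicit-deadline sporadic DAG tasks on identical processors, the Dong--Liu test follows from one dichotomy. At a given time, either some dag-job is slow, and the bound on the remaining workload is inherited from its release time, or none is, and the bound holds task by task. Neither case depends on the order of subtasks within a dag-job, so a system that passes the test can be run under an unmodified preemptive GEDF scheduler.

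\end{document}
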